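\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\V}{\mathbb V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Monte Carlo Confidence Sets for Identified Sets without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Chen, Christensen and Tamer calibrate level sets of a criterion function with quasi-posterior draws. Their coverage theorem requires the local reduced-form parameter space to be a convex cone and the induced prior density to be continuous and positive. This paper gives coverage guarantees for the same procedure when the cone is arbitrary and the prior distributes its mass over directions in an arbitrary way. At nominal error rate $a$, the limiting probability of missing the identified set is at most $Ca\sqrt{\log(e/a)}$, where $C$ is an absolute constant. The bound does not involve the cone, the prior or the dimension. Nominal coverage can fail without convexity, and no bound of the form $Ca$ is possible. In a fixed dimension $d\ge3$ the worst-case error is asymptotic to $\kappa_d\,a$ as $a\to0$, where $\kappa_d$ solves an energy problem on the sphere. We show that $1<\kappa_d\le2$, $\kappa_3=3/2$ and $\kappa_d\to1$. As the dimension grows, a nominal 99\% set eventually has limiting coverage above 95\% for every cone.
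\end{abstract}

\section{Introduction}

A researcher who cannot tell whether a structural model is point identified is rarely able to describe its local geometry. Kinks in the model, restrictions of which only some need to hold, and identified sets with several branches can all produce a reduced-form parameter space that is not locally convex. They can also turn a smooth prior on the structural parameter into a discontinuous or vanishing prior on the reduced form. A procedure meant for sensitivity analysis should come with a guarantee in these situations.

Chen, Christensen and Tamer (2018), hereafter CCT, propose a confidence set (CS) $\widehat\Theta_\alpha$ for the identified set $\Theta_I$ that can be computed without knowing the reduced form or its dimension $d$. Their main result (Theorem 4.1) gives asymptotic coverage of at least $\alpha$ when the local parameter space is a convex cone $T$ and the induced prior has a continuous, positive density. Coverage is exactly $\alpha$ when $T=\R^d$. Convexity enters through a correlation inequality for dual cones due to Chen and Gao (2017).

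This paper removes convexity, together with continuity and positivity of the induced density, for criteria that have the usual quadratic expansion in the score. The procedure is left unchanged. The rescaled prior need only converge to $r^{d-1}\mathrm dr\,\sigma(\mathrm du)$ in polar coordinates, where $\sigma$ is \emph{any} probability measure on the sphere. Write $a=1-\alpha$. Theorem \ref{t:main} shows that
\begin{equation}\label{e:intro}
 \lim_{n\to\infty}\p(\Theta_I\not\subseteq\widehat\Theta_\alpha)\le C\,a\sqrt{\min\{d,\log(e/a)\}}
\end{equation}
for an absolute constant $C$. Hence one adjustment of the nominal level, depending only on the target level, makes the procedure valid in all such models at once. Independence of $d$ is the essential point, because $d$ is unknown to the user. The elementary bound, $\p(\chi_d\ge\Phi^{-1}(\alpha))$, tends to one as $d$ grows.

The conclusion is weaker than coverage $\alpha$, and it has to be. In every dimension $d\ge2$ there are nonconvex cones on which the CS undercovers, even with a flat prior. Moreover, the square root in (\ref{e:intro}) cannot be replaced by a constant. The theorem also gives explicit numbers in two limits. For $a\to0$ and $d\ge3$ it identifies the worst-case ratio of true to nominal error. This ratio never exceeds 2 and tends to 1 with the dimension. For $d\to\infty$ it bounds the error by $a\log(1/a)/(1-a)$. Theorem \ref{t:fixed} gives a criterion for nominal coverage at high confidence levels in a given model.

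\paragraph{Literature Review.} Criterion-based CSs for identified sets go back to Chernozhukov, Hong and Tamer (2007). Subsampling, as there and in Romano and Shaikh (2010), does not need convexity, but it requires a subsample size and repeated optimization. The Monte Carlo cutoff of CCT avoids both, and their theorem is the closest earlier result. Likelihood ratio statistics on general cones are studied by Chernoff (1954) and Drton (2009).

Bochkina and Green (2014) and Brunel (2026) describe posterior limits at the boundary of convex parameter spaces. Coverage of credible intervals for a constrained scalar mean is studied by Marchand, Strawderman, Bosa and Lmoudden (2008) and by Duisters and Schmidt-Hieber (2020). The posterior probability that decides coverage below was introduced by Dempster (1974). It equals a $p$-value under group invariance (Smith and Ferrari, 2014), which a general cone lacks. I know of no earlier dimension-free coverage bound for nonconvex cones.

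The proofs borrow from extremal combinatorics and the theory of spherical codes. Inequality (\ref{e:cw}) is a weighted form of the Caro--Wei bound (Caro, 1979; Wei, 1981), and the quadratic program in it is of the type studied by Motzkin and Straus (1965) and Leinster and Meckes (2016). Lemma \ref{l:pair} extends this inequality to a ratio of two kernels. Averaging over a common neighbor of two points goes back to Rankin (1955), and positive definite minorants to Delsarte, Goethals and Seidel (1977). Inequality (\ref{e:welch}) is due to Sidel'nikov (1974).

Section \ref{s:proc} recalls the procedure. Section \ref{s:prop} states the coverage results. Section \ref{s:suff} gives sufficient conditions and examples, and Section \ref{s:conc} concludes. All proofs are in Appendix \ref{s:proofs}.

\section{Description of the Procedure}\label{s:proc}

Let $\mathbf X_n$ denote the data and $L_n$ a sample criterion on $\Theta$, such as an average log-likelihood or an optimally weighted GMM criterion. The identified set $\Theta_I$ is the nonempty set of maximizers of its population counterpart. A prior $\Pi$ on $\Theta$ gives the quasi-posterior
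\[
 \mathrm d\Pi_n(\theta\,|\,\mathbf X_n)\propto e^{nL_n(\theta)}\,\mathrm d\Pi(\theta).
\]

\medskip
\centerline{\sc [Procedure 1 of CCT]}
\begin{enumerate}
\item Simulate $\theta^1,\dots,\theta^B$ from $\Pi_n$.
\item Let $\zeta^{mc}_{n,\alpha}$ be the empirical $(1-\alpha)$ quantile of the values $L_n(\theta^b)$.
\item Report $\widehat\Theta_\alpha=\{\theta\in\Theta:L_n(\theta)\ge\zeta^{mc}_{n,\alpha}\}$.
\end{enumerate}

The corresponding quantile of $L_n(\theta)$ under $\Pi_n$ is denoted $\zeta^{post}_{n,\alpha}$. Throughout, $a=1-\alpha\in(0,1)$, $d\ge2$, $Z\sim N(0,I_d)$, and $\Sp$ is the unit sphere of $\R^d$.

\section{Large Sample Properties}\label{s:prop}

\subsection{The limiting coverage probability}

Let $\Theta_{osn}\supseteq\Theta_I$ be a sequence of local neighborhoods. Let $\gamma(\theta)\in\R^d$ be a local reduced-form parameter that vanishes on $\Theta_I$. Put $h_x(t)=x't-\frac12\|t\|^2$.

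\begin{assumption}[Posterior contraction]\label{a:rate}
$\Pi_n$ is proper and $\Pi_n(\Theta_{osn}^c\,|\,\mathbf X_n)=o_\p(1)$.
\end{assumption}

\begin{assumption}[Local quadratic approximation]\label{a:quad}
For some random variables $\ell_n$ and random vectors $\V_n\rightsquigarrow N(0,I_d)$,
\[
 \sup_{\theta\in\Theta_{osn}}\big|nL_n(\theta)-\ell_n-h_{\V_n}(\sqrt n\gamma(\theta))\big|=o_\p(1).
\]
\end{assumption}

\begin{assumption}[Prior]\label{a:prior}
For some constants $\nu_n>0$, the measures
\[
 \Lambda_n(E)=\nu_n\,\Pi(\{\theta\in\Theta_{osn}:\sqrt n\gamma(\theta)\in E\})
\]
satisfy: (i) $\sup_n\int e^{-\|t\|^2/4}\,\mathrm d\Lambda_n(t)<\infty$; (ii) $\Lambda_n$ converges vaguely to the measure $\Lambda$ given in polar coordinates $t=ru$ by $r^{d-1}\mathrm dr\,\sigma(\mathrm du)$, for some probability measure $\sigma$ on $\Sp$.
\end{assumption}

\begin{assumption}[MC convergence]\label{a:mc}
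$n(\zeta^{mc}_{n,\alpha}-\zeta^{post}_{n,\alpha})=o_\p(1)$.
\end{assumption}

\paragraph{Discussion of Assumptions:} Assumptions \ref{a:rate} and \ref{a:mc}, and the information equality in Assumption \ref{a:quad}, are as in CCT. Assumption \ref{a:prior} replaces their conditions on the cone and the prior. Their setting corresponds to $\sigma$ uniform on $T\cap\Sp$ with $T$ convex. Here $\sigma$ may have any support and need not have a density.

Priors that vanish at $\gamma=0$ to an integer order $j$ are included. The limit is then homogeneous of degree $\dim(\gamma)+j$. Appending $j$ zeros to $\gamma$ and $j$ independent standard normal variables to $\V_n$ gives the assumptions with $d=\dim(\gamma)+j$.

\begin{remark}\upshape
Assumption \ref{a:quad} centers the quadratic at the score $\V_n$. Assumption 4.2 of CCT centers it at the projection $\mathbf T\V_n$ on $T$. The two agree if $T=\R^d$. If $T$ is a proper convex cone with interior, the projected form cannot hold for a correctly specified likelihood. Indeed, likelihood ratios have mean at most one, so Fatou's lemma would give $\E e^{h_{\mathbf TZ}(t)}\le1=\E e^{h_Z(t)}$ for $t$ interior to $T$. But $t'\mathbf TZ\ge t'Z$, strictly when $Z\notin T$. This paper treats the score-centered form only.
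\end{remark}

In the limit, the posterior probability of a criterion value below its value on $\Theta_I$ is
\begin{equation}\label{e:p}
 p_\sigma(x)=\frac{\int\one\{h_x(t)\le0\}\,e^{h_x(t)}\,\mathrm d\Lambda(t)}{\int e^{h_x(t)}\,\mathrm d\Lambda(t)},
\end{equation}
evaluated at the score. Let $\cR(\sigma,a)=\p(p_\sigma(Z)\le a)$.

\begin{lemma}\label{l:limit}
Let Assumptions \ref{a:rate}--\ref{a:mc} hold. Then: $\lim_{n\to\infty}\p(\Theta_I\subseteq\widehat\Theta_\alpha)=1-\cR(\sigma,a)$.
\end{lemma}

If $\sigma$ is uniform then $p_\sigma(x)=\p(\|Z\|\ge\|x\|)$, so $\cR(\sigma,a)=a$. This is the exact coverage statement of CCT.

\subsection{Coverage properties for arbitrary cones}

Let $\cR_d(a)=\sup_\sigma\cR(\sigma,a)$, the supremum being over all probability measures on $\Sp$. Define
\[
 K(s)=2^{d-1}s^{d-2}\one\{s>0\},\qquad
 \cE(\sigma)=\iint K(u'v)\,\sigma(\mathrm du)\sigma(\mathrm dv),\qquad
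 \kappa_d=\frac1{\min_\sigma\cE(\sigma)}.
\]

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:rate}--\ref{a:mc} hold. Then $\lim_{n\to\infty}\p(\Theta_I\subseteq\widehat\Theta_\alpha)\ge1-\cR_d(a)$, where:
\begin{enumerate}
\item[(i)] there is an absolute constant $C$ such that, for all $d\ge2$ and $a\in(0,1)$,
\[
 \cR_d(a)\le C\,a\sqrt{\min\{d,\log(e/a)\}};
\]
\item[(ii)] for each $a$, $\displaystyle\limsup_{d\to\infty}\cR_d(a)\le\frac{a\log(1/a)}{1-a}$;
\item[(iii)] for each $d\ge3$, $\lim_{a\to0}\cR_d(a)/a=\kappa_d$. Here $1<\kappa_d\le2$, $\kappa_3=3/2$, and $\kappa_d\to1$ as $d\to\infty$. For $d=2$, all limit points of the ratio lie in $[3/2,2]$;
\item[(iv)] $\sup_{d,a}\cR_d(a)/a=\infty$.
\end{enumerate}
The value of $\cR_d(a)$ is unchanged if $\sigma$ is restricted to uniform distributions on open subsets of $\Sp$, that is, to flat priors on cones.
\end{theorem}

By part (i), running the procedure at nominal error rate $ca/\sqrt{\log(e/a)}$, with $c>0$ a small absolute constant, gives limiting coverage at least $1-a$ in every model satisfying the assumptions. The bound in part (ii) is below $0.047$ at $a=0.01$. Part (iii) shows that convexity cannot simply be deleted while keeping coverage $\alpha$. Part (iv) shows that an unbounded factor is needed in part (i). Its proof takes $\log(1/a)$ proportional to $d$, a regime that neither of the limits in (ii) and (iii) reaches.

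\subsection{Nominal coverage at high confidence levels}

For a given model, the relevant constant is
\[
 \kappa(\sigma)=\int\frac{\sigma(\mathrm dv)}{\int K(u'v)\,\sigma(\mathrm du)}.
\]

\begin{theorem}\label{t:fixed}
For every $\sigma$, $\limsup_{a\to0}\cR(\sigma,a)/a\le\kappa(\sigma)\le\kappa_d$. Moreover:
\begin{enumerate}
\item[(i)] if $\sigma$ is uniform on an open set, then $\cR(\sigma,a)/a\to\kappa(\sigma)$;
\item[(ii)] if $d\ge4$ is even and $\sigma$ is invariant under $u\mapsto-u$, then $\kappa(\sigma)\le1$;
\item[(iii)] if $d\ge3$ and $\sigma$ is supported on a subspace of dimension $d-2$, then $\kappa(\sigma)\le(d-2)/(d-1)$.
\end{enumerate}
\end{theorem}

Thus limiting coverage is at least $\alpha$ for all $\alpha$ near one whenever $\kappa(\sigma)<1$. For a flat prior on an open cone, this fails whenever $\kappa(\sigma)>1$. Part (iii) applies, whatever the cone, if the induced prior vanishes at $\gamma=0$ to an integer order of at least two.

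\section{Sufficient Conditions and Examples}\label{s:suff}

\subsection{Piecewise linear moment models}

Let $X_1,\dots,X_n$ be i.i.d. and consider the model $\E[g(X_i)]=m(\theta)\in\R^{d_g}$ with $d_g\ge2$. Suppose that $\Omega=\mathrm{Var}(g(X_i))$ is finite and nonsingular. With $\bar g_n$ the sample mean and $\widehat W\to_p\Omega^{-1}$ symmetric, take
\[
 L_n(\theta)=-\tfrac12(\bar g_n-m(\theta))'\widehat W(\bar g_n-m(\theta)).
\]

\begin{proposition}\label{p:pl}
Suppose that:
(a) $\Theta$ is a finite union of compact, full-dimensional convex polytopes with disjoint interiors;
(b) on each polytope, $m$ is affine with linear part of rank $d_g$;
(c) $\Pi$ has a continuous, strictly positive density on $\Theta$.
Then: Assumptions \ref{a:rate}--\ref{a:prior} hold, with some $d\ge d_g$, whenever $\Theta_I$ is nonempty.
\end{proposition}

Nothing is assumed about the position of $\Theta_I$ relative to the kinks of $m$ or the boundary of $\Theta$.

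\subsection{Examples}

\paragraph{Example 1: moment inequalities that may fail.} Suppose that all but at most $j$ of the inequalities $\E[g(X_i)]\ge A\beta$ hold, and it is not known which. Write $\E[g(X_i)]=A\beta+\eta$. Let $\beta$ range over a box, and let $\eta$ range over the points of a centered box that have at most $j$ negative coordinates. The parameter space is a union of boxes, and $(A,I)$ has full rank. Proposition \ref{p:pl} applies at every true value, although the reduced-form parameter space is in general not convex.

\paragraph{Example 2: undercoverage.} Let $X_i\sim N(\theta,I_2)$ with true value $\theta=0$. Let $\Theta$ be the union of three sectors of equal angle, less than $30^\circ$, whose axes are $120^\circ$ apart. Use a flat prior. Two directions in $\Theta$ have a positive inner product exactly when they lie in the same sector. So the denominator in $\kappa(\sigma)$ equals $2/3$, and the limiting error rate is asymptotic to $3a/2$.

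\section{Conclusion}\label{s:conc}

The Monte Carlo CS of CCT has a coverage guarantee on every cone, and the guarantee does not deteriorate with the dimension. The loss relative to nominal coverage is real. It is at most a factor of order $\sqrt{\log(e/a)}$ in the error rate, and asymptotically at most a factor of two as $a\to0$ in a fixed dimension.

Several questions remain. The constant $C$ has not been evaluated, and I do not know the exact growth rate of $\sup_d\cR_d(a)/a$ or whether the bound in Theorem \ref{t:main}(ii) is attained. Limit priors whose degree of homogeneity is below the dimension of their span are not covered. Finally, the results are pointwise in the data distribution, as is Theorem 4.1 of CCT. They do not address sequences that approach the vertex of the cone at rate $n^{-1/2}$.

\begin{thebibliography}{99}\small
\bibitem{BG} Bochkina, N. A. and P. J. Green (2014). The Bernstein--von Mises theorem and nonregular models. \emph{Annals of Statistics} 42, 1850--1878.
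\bibitem{Br} Brunel, V.-E. (2026). Bernstein--von Mises theorem for log-concave posteriors. arXiv:2602.10256.
\bibitem{Ca} Caro, Y. (1979). New results on the independence number. Technical report, Tel Aviv University.
\bibitem{CCT} Chen, X., T. M. Christensen and E. Tamer (2018). Monte Carlo confidence sets for identified sets. \emph{Econometrica} 86, 1965--2018. Numbering follows the September 2017 version of arXiv:1605.00499.
\bibitem{CG} Chen, X. and F. Gao (2017). A reverse Gaussian correlation inequality by adding cones. \emph{Statistics \& Probability Letters} 123, 84--87.
\bibitem{Ch} Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.
\bibitem{CHT} Chernozhukov, V., H. Hong and E. Tamer (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica} 75, 1243--1284.
\bibitem{DGS} Delsarte, P., J.-M. Goethals and J. J. Seidel (1977). Spherical codes and designs. \emph{Geometriae Dedicata} 6, 363--388.
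\bibitem{De} Dempster, A. P. (1974). The direct use of likelihood for significance testing. Reprinted in \emph{Statistics and Computing} 7 (1997), 247--252.
\bibitem{Dr} Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37, 979--1012.
\bibitem{DS} Duisters, K. and J. Schmidt-Hieber (2020). On frequentist coverage of Bayesian credible sets for estimation of the mean under constraints. arXiv:2003.04406.
\bibitem{Ho} Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.
\bibitem{LM} Leinster, T. and M. W. Meckes (2016). Maximizing diversity in biology and beyond. \emph{Entropy} 18, 88.
\bibitem{Ma} Marchand, \'E., W. E. Strawderman, K. Bosa and A. Lmoudden (2008). On the frequentist coverage of Bayesian credible intervals for lower bounded means. \emph{Electronic Journal of Statistics} 2, 1028--1042.
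\bibitem{MS} Motzkin, T. S. and E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics} 17, 533--540.
\bibitem{Ra} Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. \emph{Proceedings of the Glasgow Mathematical Association} 2, 139--144.
\bibitem{RS} Romano, J. P. and A. M. Shaikh (2010). Inference for the identified set in partially identified econometric models. \emph{Econometrica} 78, 169--211.
\bibitem{Si} Sidel'nikov, V. M. (1974). New bounds for densest packing of spheres in $n$-dimensional Euclidean space. \emph{Mathematics of the USSR-Sbornik} 24, 147--157.
\bibitem{SF} Smith, I. and A. Ferrari (2014). Generalizations related to hypothesis testing with the posterior distribution of the likelihood ratio. arXiv:1406.1023.
\end{thebibliography}

\appendix

\section{Proofs and Additional Results}\label{s:proofs}

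\subsection{Notation and proof of Lemma \ref{l:limit}}

The letters $c,C$ denote positive constants that may change from line to line. The uniform probability on $\Sp$ is written $\mathrm dv$. Under it, $u'v$ has density
\[
 \mu(s)=\mu_d(s)=c_d(1-s^2)_+^{(d-3)/2},\qquad c_d\sim\sqrt{d/2\pi}.
\]
A \emph{kernel} is a function $k:[-1,1]\to[0,\infty)$. Write
\[
 |k|=\int k(s)\mu(s)\,\mathrm ds,\qquad k\sigma(v)=\int k(u'v)\,\sigma(\mathrm du),
\]
and set $0/0=0$. The moments of $\mu$ on $[0,1]$ are
\begin{equation}\label{e:mom}
 m_{j,d}=\int_0^1s^j\mu(s)\,\mathrm ds=\frac{\Gamma(\frac{j+1}2)\Gamma(\frac d2)}{2\sqrt\pi\,\Gamma(\frac{j+d}2)}.
\end{equation}
In particular $m_{d-2,d}=2^{1-d}$ and $m_{d,d}=2^{-d}$, so $|K|=1$.

Let $q(\rho)=\p(\|Z\|\ge\rho)$ and $\bar\Phi=1-\Phi$. Let $u\mapsto M_\rho(u'v)$ be the density of the direction of $\rho v+Z$. Let $N_\rho$ be the part of $M_\rho$ that comes from the event $\|Z\|\ge\rho$. Up to a common factor that does not depend on $s$,
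\[
 M_\rho(s)\propto\int_0^\infty r^{d-1}e^{r\rho s-r^2/2}\,\mathrm dr,\qquad
 N_\rho(s)\propto\int_{2\rho s_+}^\infty r^{d-1}e^{r\rho s-r^2/2}\,\mathrm dr.
\]
Therefore
\begin{equation}\label{e:ratio}
 p_\sigma(\rho v)=\frac{N_\rho\sigma(v)}{M_\rho\sigma(v)},\qquad |M_\rho|=1,\qquad |N_\rho|=q(\rho).
\end{equation}
Let $S_\lambda$ be the density of the direction of $\lambda v+U$, with $U$ uniform on $\Sp$. Conditioning on $\|Z\|$ gives
\begin{equation}\label{e:mix}
 N_\rho=\E\big[S_{\rho/\|Z\|};\,\|Z\|>\rho\big],\qquad M_\rho-N_\rho=\E\big[S_{\rho/\|Z\|};\,\|Z\|<\rho\big].
\end{equation}
The Jacobian of the radial projection gives, for $\lambda<1$,
\begin{equation}\label{e:S}
 S_\lambda(s)=\frac{(\lambda s+D)^{d-1}}D,\qquad D=\sqrt{1-\lambda^2(1-s^2)}.
\end{equation}
For $\lambda>1$, $s>0$ and $D^2>0$, the second intersection of the ray with the sphere adds the term $(\lambda s-D)^{d-1}/D$.

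\begin{lemma}\label{l:elem}
(i) The function $\rho\mapsto p_\sigma(\rho v)$ is continuous, and is either identically one or strictly decreasing. Hence $\p(p_\sigma(Z)=a)=0$.\\
(ii) $N_\rho(s)/M_\rho(s)$ is nonincreasing in $s$, and $p_\sigma(\rho v)\ge\bar\Phi(\rho)$.\\
(iii) The envelope $M^*=\sup_{\rho_1\le\rho\le\rho_2}M_\rho$ satisfies $|M^*|\le1+\rho_2-\rho_1$.
\end{lemma}

\begin{proof}
(i) Since $h_{\rho v}(\rho t)=\rho^2h_v(t)$ and $\Lambda$ is homogeneous,
\[
 \frac{1-p_\sigma(\rho v)}{p_\sigma(\rho v)}=\frac{\int_{h_v>0}e^{\rho^2h_v}\,\mathrm d\Lambda}{\int_{h_v\le0}e^{\rho^2h_v}\,\mathrm d\Lambda}.
\]
This is continuous in $\rho$, and is either zero or strictly increasing.

(ii) The ratio is one for $s\le0$. For $s>0$ it equals $p_{\delta_u}(\rho su)$, which decreases in $s$ by (i). At $s=1$ it is the probability that $r-\rho\ge\rho$, where $r-\rho$ has the standard normal density times a nondecreasing function. This probability is at least $\bar\Phi(\rho)$. Now use (\ref{e:ratio}).

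(iii) Differentiating the normal density gives $\int|\partial_\rho M_\rho(s)|\,\mu(s)\,\mathrm ds\le\E|v'Z|\le1$. Integrate the inequality $M^*\le M_{\rho_1}+\int_{\rho_1}^{\rho_2}|\partial_\rho M_\rho|\,\mathrm d\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:limit}}]
Let $G_x$ be the distribution function of $h_x(t)$ under the probability proportional to $e^{h_x}\mathrm d\Lambda$, so that $G_x(0)=p_\sigma(x)$. On each ray $h_x$ is a nonconstant quadratic. Its level sets are thus $\Lambda$-null, and $G_x(z)$ is jointly continuous.

Let $f$ be bounded and Lipschitz, and let $x_n\to x$. The functions $f(h_{x_n})e^{h_{x_n}}$ converge locally uniformly and are uniformly $O(e^{-\|t\|^2/3})$. By Assumption \ref{a:prior}, their $\Lambda_n$-integrals converge to $\int f(h_x)e^{h_x}\mathrm d\Lambda$. The convergence is therefore uniform for $x$ in compact sets. Assumptions \ref{a:rate} and \ref{a:quad} and tightness of $\V_n$ now give
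\[
 \int f(nL_n-\ell_n)\,\mathrm d\Pi_n=\int f\,\mathrm dG_{\V_n}+o_\p(1).
\]
By continuity of $G$, it follows that $\Pi_n(nL_n-\ell_n\le z\,|\,\mathbf X_n)=G_{\V_n}(z)+o_\p(1)$ for each $z$.

Fix $\delta>0$. With probability approaching one, both $|n\inf_{\Theta_I}L_n-\ell_n|$ and $n|\zeta^{mc}_{n,\alpha}-\zeta^{post}_{n,\alpha}|$ are below $\delta/2$. On this event, $\Theta_I$ is covered if the posterior probability above exceeds $a$ at $z=-\delta$. It is not covered if that probability is below $a$ at $z=\delta$. So every limit point of the coverage probability lies between $\p(G_Z(-\delta)>a+\delta)$ and $\p(G_Z(\delta)\ge a-\delta)$. Let $\delta\to0$ and use Lemma \ref{l:elem}(i).
\end{proof}

\subsection{Comparing two kernels}

Let $b$ be a random variable in $(0,1)$. A \emph{$b$-step} from $w\in\Sp$ draws a fresh copy of $b$ and moves to a uniformly chosen point whose inner product with $w$ is $b$. The step is reversible with respect to $\mathrm dv$. It changes the inner product with a fixed $u$ according to
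\begin{equation}\label{e:step}
 s\longmapsto bs+\sqrt{(1-s^2)(1-b^2)}\;\omega .
\end{equation}
Here $\omega$ is an independent coordinate of a uniform unit vector in $\R^{d-1}$. It has density $\mu_{d-1}$ and variance $1/(d-1)$, and $\p(|\omega|\ge x)\le2e^{-(d-1)x^2/2}$.

\begin{lemma}\label{l:pair}
Let $k,\tilde k$ be kernels with $|k|<\infty$, let $I$ be an interval and let $\eta>0$. Let $V_1$ be uniform, $W$ a $b$-step from $V_1$, and $V_2$ a $b$-step from $W$. Suppose that for $u\in\Sp$, almost surely:\\
(a) $\p(u'W\in I\,|\,V_1)\ge\eta$ whenever $k(u'V_1)>0$;\\
(b) $\E[k(u'V_1)\one\{u'W\in I\}\,|\,V_2]\le\tilde k(u'V_2)$.\\
Then: $\int(k\sigma/\tilde k\sigma)\,\mathrm dv\le\eta^{-2}$ for every $\sigma$.
\end{lemma}

In words, (b) bounds the density reached by starting from $k(u'v)\,\mathrm dv$, taking two steps, and discarding paths whose middle point violates $u'W\in I$.

\begin{proof}
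For $\varepsilon>0$ put $g=\tilde k\sigma+\varepsilon$ and $Y=\int(k\sigma/g)\,\mathrm dv<\infty$. Let
\[
 f(v,w)=\int k(u'v)\one\{u'w\in I\}\,\sigma(\mathrm du)\le k\sigma(v).
\]
By (a), $\E[f(V_1,W)/g(V_1)]\ge\eta Y$. By reversibility, $V_1$ and $V_2$ are i.i.d. given $W$. Hence
\[
 \eta^2Y^2\le\E\frac{f(V_1,W)f(V_2,W)}{g(V_1)g(V_2)}
 \le\E\frac{f(V_1,W)f(V_2,W)}{g(V_2)^2}
 \le\E\frac{f(V_1,W)\,k\sigma(V_2)}{g(V_2)^2}\le Y .
\]
The first inequality is Jensen's. The second uses $2/(g_1g_2)\le g_1^{-2}+g_2^{-2}$ and symmetry. The last uses (b). Let $\varepsilon\to0$.
\end{proof}

In high dimension $K$ concentrates near $s_0=1/\sqrt2$. From now on $y=\sqrt d\,(s-s_0)$, and the \emph{profile} of a kernel $k$ is the function $y\mapsto k(s)\mu(s)/\sqrt d$. For $s>0$,
\begin{equation}\label{e:Kmu}
 K(s)\mu(s)=4c_d\,s\,J(s)^{(d-3)/2},\qquad J(s)=4s^2(1-s^2)=1-(2s^2-1)^2 .
\end{equation}
So the profile of $K$ converges locally uniformly to the $N(0,\frac18)$ density $\psi(y)=2\pi^{-1/2}e^{-4y^2}$. It is at least $ce^{-Cy^2}$ when $|s-s_0|\le\frac1{10}$. Define
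\[
 K^\circ(s)=K(s)\,e^{-y^2/10}\,\one\{s\ge2/5\}.
\]

\begin{lemma}\label{l:S}
Let $\lambda=1+\xi\sqrt{8/d}$.\\
(i) As $d\to\infty$, the profile of $S_\lambda$ converges to $\psi(y-\xi)$, uniformly for bounded $(y,\xi)$.\\
(ii) If $-H\le\xi<0$ and $d\ge d_H$, then $S_\lambda\ge e^{-C_H(1+|y|)}K$ on $[2/5,1]$. In particular $S_\lambda\ge c_HK^\circ$.
\end{lemma}

\begin{proof}
The function $F(\lambda,s)=\log\{(\lambda s+D)/(2s)\}$ is smooth for $s\in[2/5,1]$ and $\lambda$ near one. It satisfies
\[
 F(1,s)=0,\qquad\partial_\lambda F(1,s)=\frac{2s^2-1}{2s^2},\qquad\partial_\lambda^2F(1,s_0)=-1 .
\]
Taylor's formula gives $|(d-1)F|\le C_H(1+|y|)$ for $|\xi|\le H$. It also gives $(d-1)F=8\xi y-4\xi^2+o(1)$ for bounded $(y,\xi)$. The expression (\ref{e:S}) equals $K(s)(s/D)e^{(d-1)F}$. The extra term for $\lambda>1$ is negligible in (i), because $\lambda s-D=O(d^{-1/2})$.
\end{proof}

\begin{lemma}\label{l:step}
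Fix $H\ge2$. Let $u'w=z\in(0,1)$. Suppose that $b$ has a Lebesgue density bounded by $H\sqrt d$ and that, for some $\delta>0$, almost surely
\[
 \delta\le1-b\le H\delta,\qquad|zb-s_0|\le H/\sqrt d .
\]
Then: for $d\ge d_H$, a $b$-step from $w$ ends at a point whose inner product with $u$ has Lebesgue density at most $C_HK^\circ\mu$.
\end{lemma}

\begin{proof}
Put $\beta=zb$ and $\varsigma=\sqrt{(1-z^2)(1-b^2)}\le1-\beta$. The density in question is
\[
 f(s)=\E\big[\varsigma^{-1}\mu_{d-1}((s-\beta)/\varsigma)\big].
\]

\emph{Bounded $y$.} The values of $\varsigma$ differ by a factor of at most $\sqrt{2H}$, and $\mu_{d-1}(x)$ decreases in $|x|$. Replace $\varsigma$ by its supremum and integrate over $b$. This gives $f\le\sqrt{2H}\,H\sqrt d/z\le C_H\sqrt d$. By (\ref{e:Kmu}), the claim follows on $|y|\le Y_H$ for any constant $Y_H$.

\emph{Large $y$.} Let $|y|>Y_H$, where $Y_H$ is a sufficiently large multiple of $H$. Put $x_0=(s-\beta)/(1-\beta)$, so that $x_0^2\ge1/(d-3)$. The function $|x|\mu_{d-1}(x)$ is nonincreasing in $|x|$ for $x^2\ge1/(d-3)$. Since $\varsigma\le1-\beta$, this yields
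\begin{equation}\label{e:worst}
 \varsigma^{-1}\mu_{d-1}((s-\beta)/\varsigma)\le(1-\beta)^{-1}\mu_{d-1}(x_0).
\end{equation}
The right side vanishes unless $s\ge2\beta-1$, and $2\beta-1\ge2/5$ for large $d$. For $s\in[2/5,1]$,
\[
 1-x_0^2=J(s)\Psi(s,\beta),\qquad\Psi(s,\beta)=\frac{1+s-2\beta}{4(1-\beta)^2s^2(1+s)}.
\]
Direct calculation gives
\[
 1-\Psi(s,s_0)=(s-s_0)^2\,\frac{1+s+2s_0}{s^2(1+s)}\ge(s-s_0)^2,\qquad
 \partial_\beta\Psi=\frac{s-\beta}{2(1-\beta)^3s^2(1+s)}.
\]
Hence $\Psi(s,\beta)\le1-y^2/d+CH(|y|+H)/d\le1-y^2/(2d)$. For $d\ge8$, the right side of (\ref{e:worst}) is therefore at most $C\sqrt d\,J^{(d-4)/2}e^{-y^2/8}$.

One more factor $J^{1/2}$ is needed. On $[2/5,9/10]$, $J$ is bounded below. Let $s>9/10$. The end point $v$ of the step satisfies $|b-z|\le\|v-u\|$, so the left side of (\ref{e:worst}) vanishes unless $|b-z|\le\sqrt{2(1-s)}\le J^{1/2}$. This event has probability at most $2H\sqrt d\,J^{1/2}\le12Hy\,J^{1/2}$. In both cases
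\[
 f(s)\le C_H\sqrt d\,J^{(d-3)/2}(1+|y|)e^{-y^2/8}\le C_HK^\circ(s)\mu(s).\qedhere
\]
\end{proof}

The next lemma is the source of the dimension-free bound.

\begin{lemma}\label{l:shell}
Fix $Y\ge0$. For $d\ge d_Y$, every kernel $k$ supported on $\{y\ge-Y\}$ and every $\sigma$ satisfy
\[
 \int\frac{k\sigma}{K^\circ\sigma}\,\mathrm dv\le C_Y|k| .
\]
\end{lemma}

\begin{proof}
Both sides are additive and homogeneous in $k$. So assume that $|k|=1$ and that $k$ is supported on $[\tau,\tau+d^{-1/2}]$, where $s_0-Y/\sqrt d\le\tau\le1$. Put $b_*=\min\{1,\sqrt{s_0/\tau}\}$. Let $b$ be uniform on $[b_*-2/\sqrt d,\,b_*-1/\sqrt d]$, and let
\[
 I=[\tau b_*-4/\sqrt d,\ \tau b_*+4/\sqrt d].
\]
For $s$ in the support of $k$ we have $|sb-\tau b_*|\le2/\sqrt d$. By (\ref{e:step}) and Chebyshev's inequality, condition (a) of Lemma \ref{l:pair} holds with $\eta=1/2$.

If $z=u'W\in I$, then $|zb-s_0|\le(6+Y)/\sqrt d$, and $z<1$ almost surely. So Lemma \ref{l:step} applies to the second step with $H=6+Y$. The construction is invariant under rotations that fix $u$, so the resulting density of $V_2$ depends only on $u'V_2$. Thus condition (b) holds with $\tilde k=C_HK^\circ$.
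\end{proof}

\subsection{Proof of Theorem \ref{t:main}(i)}

For each fixed $d$, the ratio $\cR_d(a)/a$ is bounded by part (iii), whose proof does not use part (i). We may therefore assume that $d$ exceeds an absolute constant and that $a\le1/4$. Constants in this proof are absolute.

Let $\rho\ge\sqrt d$. Given $\|Z\|>\rho$, the overshoot $x=\|Z\|-\rho$ has density proportional to $e^{-x^2/2}$ times the decreasing function $(1+x/\rho)^{d-1}e^{-\rho x}$. So it is at most one with conditional probability at least $1/2$. By (\ref{e:mix}) and Lemma \ref{l:S}(ii),
\begin{equation}\label{e:Nlow}
 N_\rho\ge c\,q(\rho)K^\circ .
\end{equation}
Let $\one_+$ be the indicator of $[s_0,1]$. By (\ref{e:Kmu}), $|K^\circ\one_+|\ge c$. Lemma \ref{l:elem}(ii) then gives, for $s<s_0$,
\[
 \frac{M_\rho(s)}{N_\rho(s)}\le\frac{|M_\rho\one_+|}{|N_\rho\one_+|}\le\frac C{q(\rho)}.
\]
Splitting $M_\rho$ at $s_0$ and using (\ref{e:ratio}) and (\ref{e:Nlow}), we obtain
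\begin{equation}\label{e:key}
 \frac{q(\rho)}{p_\sigma(\rho v)}\le C+C\,\frac{(M_\rho\one_+)\sigma(v)}{K^\circ\sigma(v)}\qquad(\rho\ge\sqrt d).
\end{equation}

Put $z_a=\bar\Phi^{-1}(a)$, $\rho_1=\max\{\sqrt d,z_a\}$ and $\rho_2=\sqrt d+\sqrt{2\log(1/a)}$. Gaussian concentration gives $q(\rho_2)\le a$. Since $0\le\sqrt{2\log(1/a)}-z_a\le C$,
\[
 0\le\rho_2-\rho_1\le C+\min\{\sqrt d,\sqrt{2\log(1/a)}\}.
\]
Let $\rho(v)$ be the smallest $\rho\ge\rho_1$ with $p_\sigma(\rho v)\le a$, or infinity if there is none. We claim that
\[
 \p\big(p_\sigma(\|Z\|v)\le a\big)\le Cq(\rho(v)).
\]
By Lemma \ref{l:elem}(i) and (ii), the left side equals $q(\rho(v))$ unless $\rho(v)=\sqrt d$. In that case the claim holds because $q(\sqrt d)\ge c$.

If $\rho(v)>\rho_2$ then $q(\rho(v))\le a$. Otherwise (\ref{e:key}) applies at $\rho(v)$, where $p_\sigma\le a$. With $M^*$ the envelope over $[\rho_1,\rho_2]$, both cases give
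\[
 q(\rho(v))\le Ca\Big(1+\frac{(M^*\one_+)\sigma(v)}{K^\circ\sigma(v)}\Big).
\]
Integrate over $v$. Lemma \ref{l:shell} with $Y=0$ and Lemma \ref{l:elem}(iii) give $\cR(\sigma,a)\le Ca(1+\rho_2-\rho_1)$. \qed

\subsection{Proof of Theorem \ref{t:main}(ii)}

\begin{lemma}\label{l:shift}
Let $\xi_d^+\to\xi^+>0$, and let $\xi_d^-<0$ converge to a finite $\xi^-$. Let $S^\pm$ be $S_\lambda$ at $\lambda=1+\xi_d^\pm\sqrt{8/d}$. Then: for each $H$,
\[
 \limsup_{d\to\infty}\ \sup_\sigma\int\frac{(S^+\one\{|y|\le H\})\sigma}{S^-\sigma}\,\mathrm dv\le1 .
\]
\end{lemma}

\begin{proof}
Constants here do not depend on $d$ or $\sigma$. Let $\Delta=\xi^+-\xi^-$. We apply Lemma \ref{l:pair} with $k=S^+\one\{|y|\le H\}$, $I=[-1,1]$, $\eta=1$ and the constant $b=1-\Delta/(2s_0\sqrt d)$.

By (\ref{e:step}), each step moves $s$ by $O(d^{-1/4})$. Given $\omega_1$ and $\omega_2$, the two steps map $[-H,H]$ increasingly, with derivative $1+O(d^{-1/4})$. They send $y$ to $y-\Delta+r$, where
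\[
 |r|\le\bar r=Cd^{-1/4}+Cd^{1/4}(|\omega_1|+|\omega_2|).
\]
Let $\varphi(y)=\psi(y-\xi^+)\one\{|y|\le H\}$. By Lemma \ref{l:S}(i), the profile after two steps is at most
\[
 (1+o(1))\,\E\sup_{|r|\le\bar r}\varphi(y+\Delta-r).
\]
Since $\bar r\to0$ in probability, this is at most $\psi(y-\xi^-)+o(1)$. For $|y|\ge2(H+\Delta+1)$ it is also at most $C\p(\bar r\ge|y|/2)\le Ce^{-c\sqrt d\,y^2}$. Moreover, the profile after two steps vanishes when $|s-s_0|>\frac1{10}$.

By Lemma \ref{l:S}, the profile of $S^-$ converges locally uniformly to $\psi(y-\xi^-)$. It is at least $ce^{-Cy^2}$ when $|s-s_0|\le\frac1{10}$. So condition (b) holds with $\tilde k=(1+o(1))S^-$.
\end{proof}

Fix $q\in(0,1)$ and let $\rho=\rho_d$ solve $q(\rho)=q$. Put $k^-=N_\rho/q$ and $k^+=(M_\rho-N_\rho)/(1-q)$. We claim that
\begin{equation}\label{e:odds}
 \limsup_{d\to\infty}\ \sup_\sigma\int\frac{k^+\sigma}{k^-\sigma}\,\mathrm dv\le1 .
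\end{equation}
Let $\lambda=\rho/\|Z\|$ and $\xi=\sqrt{d/8}\,(\lambda-1)$. Then $\xi$ has a nondegenerate normal limit. By (\ref{e:mix}), $k^\pm=\E[S_\lambda\,|\,\pm\xi>0]$. Lemma \ref{l:S}(ii) gives $k^-\ge c_qK^\circ$ for large $d$. Fix $\varepsilon\in(0,1)$.

\emph{The left tail.} The ratio $k^+/k^-$ is nondecreasing by Lemma \ref{l:elem}(ii). On $\{y<-Y\}$ it is thus at most the ratio of the masses that $k^+$ and $k^-$ put on $\{-Y\le y\le1-Y\}$. By Lemma \ref{l:S}(i) and tightness of $\xi$, these masses converge to
\[
 \int_{-Y}^{1-Y}\psi(y)\,\E\big[e^{8\xi y-4\xi^2}\,\big|\,\pm\xi>0\big]\,\mathrm dy,
\]
where $\xi$ now has its limit law. Their ratio tends to zero as $Y\to\infty$. Choose $Y$ so that $k^+\le\varepsilon k^-$ on $\{y<-Y\}$ for large $d$.

\emph{The main part.} Let
\[
 k_H=\E\big[S_\lambda\one\{1/H\le\xi\le H\}\,\big|\,\xi>0\big]\,\one\{|y|\le2H\}\le k^+ .
\]
By Lemma \ref{l:S}(i), we can choose $H$ so that, for large $d$,
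\[
 |k^+-k_H|\le\varepsilon c_q/C_Y,\qquad\p(\xi\ge-H\,|\,\xi<0)\ge1-\varepsilon .
\]
By Jensen's inequality, $(1-\varepsilon)/k^-\sigma\le\E[1/S_\lambda\sigma\,|\,{-H}\le\xi<0]$. Lemma \ref{l:shift} holds along all convergent sequences, so it holds uniformly for $\xi^+_d\in[1/H,H]$ and $\xi^-_d\in[-H,0)$. Hence $\int(k_H\sigma/k^-\sigma)\,\mathrm dv\le(1+o(1))/(1-\varepsilon)$, uniformly in $\sigma$.

\emph{The remainder.} The part of $k^+-k_H$ on $\{y<-Y\}$ contributes at most $\varepsilon$ to (\ref{e:odds}). The part on $\{y\ge-Y\}$ contributes at most $\varepsilon$ by Lemma \ref{l:shell}. This proves (\ref{e:odds}).

By (\ref{e:ratio}), $p_\sigma(\rho v)\le a$ if and only if $k^+\sigma(v)/k^-\sigma(v)\ge\frac{1-a}a\frac q{1-q}$. Also $q(\|Z\|)$ is uniform on $(0,1)$. For any sequence $\sigma_d$, Markov's inequality, (\ref{e:odds}) and the reverse Fatou lemma give
\[
 \limsup_{d\to\infty}\cR(\sigma_d,a)\le\int_0^1\min\Big\{1,\frac a{1-a}\,\frac{1-q}q\Big\}\,\mathrm dq=\frac{a\log(1/a)}{1-a}.
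\]
This proves part (ii). \qed

\subsection{Proofs of Theorem \ref{t:main}(iii) and Theorem \ref{t:fixed}}

\paragraph{Step 1: energy bounds.} Let $k$ be a bounded kernel. Put $g=k\sigma+\varepsilon$, $Y=\int\mathrm d\sigma/g$ and $\mathrm d\nu=\mathrm d\sigma/(Yg)$. The inequality $2/(g_1g_2)\le g_1^{-2}+g_2^{-2}$ gives
\[
 Y^2\iint k(u'v)\,\mathrm d\nu\,\mathrm d\nu\le\int\frac{k\sigma}{g^2}\,\mathrm d\sigma\le Y .
\]
Letting $\varepsilon\to0$,
\begin{equation}\label{e:cw}
 \int\frac{\mathrm d\sigma}{k\sigma}\le\Big(\inf_\nu\iint k(u'v)\,\nu(\mathrm du)\nu(\mathrm dv)\Big)^{-1}.
\end{equation}
The infimum is over probability measures $\nu\ll\sigma$, which may be taken symmetric if $\sigma$ is. In particular $\kappa(\sigma)\le\kappa_d$.

Expanding $\|\int u^{\otimes j}(\nu(\mathrm du)-\mathrm du)\|^2\ge0$ gives, for integers $j\ge1$,
\begin{equation}\label{e:welch}
 \iint(u'v)^j\,\nu(\mathrm du)\nu(\mathrm dv)\ge
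 \begin{cases}2m_{j,d},&j\text{ even},\\0,&j\text{ odd}.\end{cases}
\end{equation}
Let $j$ be the even member of $\{d-1,d\}$. Then $K(s)\ge2^{d-2}(s^{j-1}+s^j)$ on $[-1,1]$. So
\[
 \cE(\nu)\ge2^{d-1}m_{j,d}\ge2^{d-1}m_{d,d}=\tfrac12,
\]
and $\kappa_d\le2$ for all $d\ge2$. For $d=3$ the first bound is $4m_{2,3}=2/3$. The six vertices of the octahedron attain it, so $\kappa_3=3/2$.

If $\nu$ is supported on a subspace of dimension $d-2$, apply (\ref{e:welch}) in that subspace. This gives $\cE(\nu)\ge2^{d-1}m_{d,d-2}=(d-1)/(d-2)$, with $m_{d,d-2}$ defined by the last expression in (\ref{e:mom}). If $d\ge4$ is even and $\nu$ is symmetric, then $\cE(\nu)=2^{d-2}\iint(u'v)^{d-2}\,\mathrm d\nu\,\mathrm d\nu\ge1$. With (\ref{e:cw}), these bounds prove parts (ii) and (iii) of Theorem \ref{t:fixed}.

\paragraph{Step 2: the upper limit.} Fix $d\ge2$ and small $\varepsilon,\delta>0$. Let $\rho_1=\bar\Phi^{-1}(a)$, and let $\rho_2$ solve $q(\rho_2)=\varepsilon a$. As $a\to0$, both $\rho_1^2$ and $\rho_2^2$ equal $2\log(1/a)+O(\log\log(1/a))$. So $\rho_2-\rho_1\to0$, and the envelope over $[\rho_1,\rho_2]$ has $|M^*|=1+o(1)$.

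As $\rho\to\infty$, $\rho/\|Z\|\to1$ in probability given $\|Z\|>\rho$. By (\ref{e:S}), $S_\lambda\to K$ uniformly on $[\delta,1]$ as $\lambda\uparrow1$. Hence, for large $\rho$,
\begin{equation}\label{e:Ntail}
 N_\rho\ge(1-\varepsilon)\,q(\rho)K\quad\text{on }[\delta,1].
\end{equation}
Let $s_\delta=1-\delta^2/2$ and $E=[s_\delta,(1+s_\delta)/2]$. The direction of $\rho v+Z$ tends to $v$, so $|M_\rho\one_E|\to0$. By Lemma \ref{l:elem}(ii) and (\ref{e:Ntail}), for $s<s_\delta$ and large $\rho$,
\[
 \frac{q(\rho)M_\rho(s)}{N_\rho(s)}\le\frac{q(\rho)\,|M_\rho\one_E|}{|N_\rho\one_E|}\le\varepsilon .
\]

Let $K_\delta(s)=K(s-2\delta)$. If $u'v\ge s_\delta$ then $\|u-v\|\le\delta$, and (\ref{e:Ntail}) gives $N_\rho\sigma(v)\ge(1-\varepsilon)q(\rho)K_\delta\sigma(u)$. Let $\rho(v)$ be the smallest $\rho$ with $p_\sigma(\rho v)\le a$, or infinity if there is none. Then $\rho(v)\ge\rho_1$ and $\cR(\sigma,a)=\int q(\rho(v))\,\mathrm dv$. Treating the cases $\rho(v)>\rho_2$ and $\rho(v)\le\rho_2$ separately, we get
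\[
 \frac{q(\rho(v))}a\le\varepsilon+\frac1{1-\varepsilon}\int\frac{M^*(u'v)}{K_\delta\sigma(u)}\,\sigma(\mathrm du).
\]
Integrating over $v$,
\begin{equation}\label{e:upper}
 \frac{\cR(\sigma,a)}a\le\varepsilon+\frac{1+o(1)}{1-\varepsilon}\int\frac{\mathrm d\sigma}{K_\delta\sigma},
\end{equation}
uniformly in $\sigma$.

As $\delta\downarrow0$, the lower semicontinuous kernels $K_\delta$ increase to $K$. The set of probability measures on $\Sp$ is weakly compact, so the minimal energies of the $K_\delta$ increase to $1/\kappa_d$. By (\ref{e:cw}) and (\ref{e:upper}), $\limsup_{a\to0}\cR_d(a)/a\le\kappa_d$. For fixed $\sigma$, the integral in (\ref{e:upper}) is finite for small $\delta$ and decreases to $\kappa(\sigma)$. So $\limsup_{a\to0}\cR(\sigma,a)/a\le\kappa(\sigma)$.

\paragraph{Step 3: the lower limit.} Let $\sigma$ be uniform on an open set of measure $\pi_0>0$, and let $v$ lie in that set. Then $M_\rho\sigma(v)\to1/\pi_0$ as $\rho\to\infty$. The kernels $N_\rho/q(\rho)$ and $K$ both have mass one, so (\ref{e:Ntail}) implies that the first converges to the second in $L^1(\mu)$. Thus $p_\sigma(\rho v)\sim\pi_0\,q(\rho)K\sigma(v)$, and
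\[
 \frac{q(\rho(v))}a\to\frac1{\pi_0K\sigma(v)}\qquad(a\to0).
\]
Fatou's lemma and Jensen's inequality give
\[
 \liminf_{a\to0}\cR(\sigma,a)/a\ge\kappa(\sigma)\ge1/\cE(\sigma).
\]
This completes the proof of Theorem \ref{t:fixed}.

Uniform distributions on finite unions of small open caps are weakly dense. For $d\ge3$ the energy $\cE$ is weakly continuous, so $\cR_d(a)/a\to\kappa_d$. For $d=2$, Example 2 gives the lower bound $3/2$.

By (\ref{e:ratio}) and Lemma \ref{l:elem}(i), $\cR(\sigma,a)$ is weakly continuous in $\sigma$. The same density statement therefore proves the last sentence of Theorem \ref{t:main}.

\paragraph{Step 4: $\kappa_d>1$.} Let $l=d+1$ and $F(s)=(1-s^2)^{l+(d-3)/2}$. By the Funk--Hecke and Rodrigues formulas, $K$ multiplies spherical harmonics of degree $l$ by a positive multiple of
\[
 (-1)^l\int_0^1s^{d-2}F^{(l)}(s)\,\mathrm ds=(d-2)!\,F''(0)<0 .
\]
The equality follows by repeated integration by parts. Perturbing the uniform density by a small harmonic of this degree makes $\cE$ smaller than one.

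\paragraph{Step 5: $\kappa_d\to1$.} Since $(1-s_0)^2<1/8$, there is $\tau>0$ with $2s_0\tau+(1-s_0)^2=1/8$. Let $\zeta$ be $N(0,\tau)$ conditioned on $|\zeta|\le H$, and let $b=\sqrt{s_0}+\zeta/\sqrt d$. Let $k_1$ and $k_2$ be the transition densities of one and of two $b$-steps. For every $\sigma$,
\[
 \iint k_2(u'v)\,\mathrm d\sigma\,\mathrm d\sigma=\int(k_1\sigma)^2\,\mathrm dv\ge1 .
\]
By (\ref{e:step}), the profile of $k_2$ converges locally uniformly to the density of $\sqrt{s_0}(\zeta_1+\zeta_2)+(1-s_0)G$, where $G$ is an independent standard normal variable. For $H$ large this density is at most $(1+\varepsilon)\psi$. Lemma \ref{l:step}, applied to the second step, gives $k_2\le C_HK^\circ$. This is at most $K$ outside a fixed bounded range of $y$.

So $k_2\le(1+2\varepsilon)K$ for large $d$. The inequality holds everywhere because both sides are continuous. Hence $\kappa_d\le1+2\varepsilon$. \qed

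\subsection{Proof of Theorem \ref{t:main}(iv)}

We superpose $L$ random sets of rays. Each causes noncoverage of order $a$, at its own distance from the origin. Fix $L\ge2$ and $\sqrt2\le x_1<\dots<x_L<\sqrt{2.02}$. For $j=1,\dots,L$ put
\[
 \rho_j=x_j\sqrt d,\qquad s_j=\frac{x_j}{\sqrt{1+x_j^2}},\qquad E_j=[s_j,s_j+d^{-1/2}],\qquad r_j=s_0s_j .
\]
Let $a=q(\sqrt{2.02\,d})$. Limits are taken as $d\to\infty$ with $L$ fixed. For $x>1$, Cram\'er's theorem gives $q(x\sqrt d)=\exp\{-\frac d2(x^2-1-\log x^2)+o(d)\}$. Hence $a/q(\rho_j)\to0$, and $a\ge e^{-0.16d}$ for large $d$.

\paragraph{Step 1: weights that avoid one another.} Let $\langle f,g\rangle_r=\E f(G)g(\tilde G)$, where $G,\tilde G$ are jointly normal, standard, and have cross-covariance $rI$. We construct bounded, continuous, positive functions $w_1,\dots,w_L$ on some $\R^N$, each with Gaussian mean one, such that
\begin{equation}\label{e:tri}
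 \sum_{i=1}^L2^{-i}\langle w_i,w_j\rangle_{r_j}<4\cdot2^{-j}\qquad(j=1,\dots,L).
\end{equation}
Take unit vectors $e_1,\dots,e_L\in\R^L$ with negative pairwise inner products. Let $\mathsf H_l:\R^L\to\R^L$ apply the normalized Hermite polynomial of degree $l\ge1$ to each coordinate. The functions $f_j=r_j^{-l/2}e_j'\mathsf H_l$ have mean zero, and
\[
 \langle f_i,f_j\rangle_{r_j}=(r_j/r_i)^{l/2}\,e_i'e_j .
\]
This equals one for $i=j$ and is negative for $i>j$. For $i<j$ it tends to $-\infty$ as $l\to\infty$. Since $e+1<4$, a large $l$ gives
\[
 \sum_i2^{-i}\exp\langle f_i,f_j\rangle_{r_j}<4\cdot2^{-j}\qquad(j=1,\dots,L).
\]
These strict inequalities persist when the $f_j$ are replaced by sufficiently close $L^2$ approximations that are bounded, continuous and of mean zero. With this replacement, define on $(\R^L)^k$
\[
 w_j(z_1,\dots,z_k)=\prod_{h=1}^k\big(1+k^{-1/2}f_j(z_h)\big).
\]
Then $\langle w_i,w_j\rangle_{r_j}=(1+\langle f_i,f_j\rangle_{r_j}/k)^k$. For large $k$ the $w_j$ are positive and satisfy (\ref{e:tri}).

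\paragraph{Step 2: the prior.} Let $\bar w_j$ be the probability density on $\Sp$ proportional to $w_j(\sqrt d\,u_1,\dots,\sqrt d\,u_N)$. These densities are bounded uniformly in $d$. Put
\[
 n_j=\Big\lceil\frac a{q(\rho_j)\mu(s_j)}\Big\rceil .
\]
The quantity being rounded tends to infinity, since $\mu(s_j)\le3^{-d/2}e^{o(d)}$. For each $j$, draw $n_j$ independent atoms from $\bar w_j$, and give each the mass $2^{-j}/n_j$. Let $\sigma$ be the resulting measure. Its normalization does not affect $p_\sigma$.

For $s\in E_j$, and an absolute constant $\varepsilon>0$ chosen below, define $\rho_j(s)$ by
\begin{equation}\label{e:radius}
 n_j\,\mu(s)\,q(\rho_j(s))=\varepsilon a\sqrt d .
\end{equation}
On $E_j$, $\log\mu$ varies by at most $C\sqrt d$. Near $\rho_j$, $-(\log q)'(\rho)\ge\rho-(d-1)/\rho\ge\sqrt d/2$. So for large $d$ we have $|\rho_j(s)-\rho_j|\le C$, with $C$ independent of $\varepsilon$ and $L$.

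\paragraph{Step 3: the effect of one atom.} Let $s\in E_j$ and $\rho=\rho_j(s)$. The cotangent of the angle between $v$ and $\rho v+Z$ is distributed as $(\rho+G)/\chi_{d-1}$, with $G$ an independent standard normal variable. At $x=s/\sqrt{1-s^2}$ its density is
\[
 \E\big[\chi_{d-1}\Phi'(x\chi_{d-1}-\rho)\big]\ge c_0\sqrt d,
\]
because $x\le2$ and $|x\sqrt d-\rho|\le C$. Here $c_0$ is absolute. Since $\mathrm dx/\mathrm ds\ge1$, we get $M_\rho(s)\mu(s)\ge c_0\sqrt d$. Take $\varepsilon=c_0/20$. Then (\ref{e:radius}) gives
\begin{equation}\label{e:own}
 M_\rho(s)/n_j\ge20\,q(\rho)/a .
\end{equation}

Next, $N_\rho(s)/M_\rho(s)$ is the probability of $\{r\ge2\rho s\}$ under the density proportional to $r^{d-1}e^{-(r-\rho s)^2/2}$. Let $r_*$ be its mode. The log-density has second derivative at most $-1$, so $\p(r\ge r_*+z)\le2\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$. Solving for the mode gives $r_*/\sqrt d\to\sqrt{1+x_j^2}$. Therefore
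\[
 \frac{2\rho s-r_*}{\sqrt d}\to\frac{x_j^2-1}{\sqrt{1+x_j^2}}\ge\frac1{\sqrt3}.
\]
Hence, for large $d$,
\begin{equation}\label{e:own2}
 N_\rho(s)/M_\rho(s)\le e^{-d/6+o(d)}\le a/2 .
\end{equation}

\paragraph{Step 4: the other atoms.} Let $U$ be a given atom of group $j$. Let $V$ be uniform subject to $U'V=s\in E_j$, and let $\rho=\rho_j(s)$. The expected contribution of the other atoms to $N_\rho\sigma(V)$ is at most
\[
 q(\rho)\sum_i2^{-i}\,\E[\bar w_j(U_0)\bar w_i(U_1)].
\]
Here $U_0$ is uniform, and $U_1$ is reached from $U_0$ by an $s$-step followed by a move with density $N_\rho/q(\rho)$.

The cosine of the second move tends to $s_0$ in probability. This follows from (\ref{e:mix}), Lemma \ref{l:S}(i) and the overshoot bound preceding (\ref{e:Nlow}). So $U_0'U_1\to r_j$ in probability, uniformly in $s\in E_j$. The law of $(U_0,U_1)$ is rotation invariant. The first $N$ coordinates of $\sqrt d\,U_0$ and $\sqrt d\,U_1$ therefore converge to standard normal vectors with cross-covariance $r_jI$. By (\ref{e:tri}), the expected contribution is at most $5\cdot2^{-j}q(\rho)$ for large $d$.

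By Markov's inequality, the contribution is at most $10\cdot2^{-j}q(\rho)$ with probability at least $1/2$. On that event, (\ref{e:ratio}), (\ref{e:own}) and (\ref{e:own2}) give $p_\sigma(\rho V)\le a/2+a/2=a$.

Say that an atom $u$ of group $i$ \emph{claims} $v$ if $u'v\in E_i$. The probability that an atom other than $U$ claims $V$ is at most
\[
 \sum_i\|\bar w_i\|_\infty\,n_i\,\mu(s_i)\le2\sum_i\|\bar w_i\|_\infty\,\frac a{q(\rho_i)}\to0 .
\]
So for large $d$, with probability at least $1/3$, the direction $V$ is claimed only by $U$ and satisfies $p_\sigma(\rho_j(s)V)\le a$. Count only such directions. By Lemma \ref{l:elem}(i) and (\ref{e:radius}),
\[
 \cR_d(a)\ge\E\,\cR(\sigma,a)\ge\frac13\sum_{j=1}^Ln_j\int_{E_j}q(\rho_j(s))\,\mu(s)\,\mathrm ds=\frac{\varepsilon La}3 .
\]
Since $\varepsilon$ is absolute and $L$ is arbitrary, part (iv) follows. \qed

\subsection{Proof of Proposition \ref{p:pl}}

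Let $g_0=\E g(X_i)$, $\gamma(\theta)=\Omega^{-1/2}(m(\theta)-g_0)$ and $t=\sqrt n\gamma(\theta)$. Let $\ell_n$ be the common value of $nL_n$ on $\Theta_I$, and let $\V_n=\sqrt n\,\Omega^{1/2}\widehat W(\bar g_n-g_0)$. Then
\[
 nL_n(\theta)-\ell_n=\V_n't-\tfrac12t'\Omega^{1/2}\widehat W\Omega^{1/2}t .
\]
Assumption \ref{a:quad} holds on $\Theta_{osn}=\{\|t\|\le k_n\}$ if $k_n\to\infty$ slowly enough.

On a polytope that does not meet $\Theta_I$, $\|\gamma\|$ is bounded away from zero. Its contribution to the integrals below is exponentially small in $\sqrt n$. Let $P$ be a polytope that meets $\Theta_I$, and put $F=P\cap\Theta_I$. Fix $\theta_0\in F$, let $E$ be the span of $F-\theta_0$, and let $A$ be the linear part of $\gamma$ on $P$. Since $AE=\{0\}$, we have $d_P:=\dim E^\perp\ge d_g$.

Write $\theta=\theta_0+e_0+e_1/\sqrt n$ with $e_0\in E$ and $e_1\in E^\perp$, so that $t=Ae_1$. A linear constraint of $P$ that binds throughout $F$ restricts only $e_1$, and does not depend on $n$. Together these constraints define a cone $T_P$ with nonempty interior in $E^\perp$. Every other constraint restricts only $e_0$ in the limit. Hence, almost everywhere,
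\[
 \one\{\theta\in P\}\to\one\{\theta_0+e_0\in F\}\,\one\{e_1\in T_P\}.
\]
By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. So $\|e_1\|\le\sqrt n\,\mathrm{dist}(\theta,F)\le C\|t\|$ on $P$. For continuous $f=O(e^{-\|t\|})$, dominated convergence gives
\[
 n^{d_P/2}\int_Pf(t)\,\mathrm d\Pi\to c_P\int_{T_P}f(Ae_1)\,\mathrm de_1,\qquad c_P>0 .
\]
The limit is a nonzero, locally finite measure that is homogeneous of degree $d_P$. Put $d=\min_Pd_P$, take $\nu_n$ proportional to $n^{d/2}$, and sum over $P$. After appending $d-d_g$ coordinates as in Section \ref{s:prop}, this gives Assumption \ref{a:prior}. It also gives $\nu_n\int_{\Theta_{osn}^c}e^{-\|t\|}\,\mathrm d\Pi\to0$.

Finally, with probability approaching one and uniformly on $\Theta$,
\[
 nL_n-\ell_n\le\V_n't-\tfrac14\|t\|^2\le(\|\V_n\|+1)^2-\|t\| .
\]
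So $\nu_n\int_{\Theta_{osn}^c}e^{nL_n-\ell_n}\,\mathrm d\Pi=o_\p(1)$. By Assumptions \ref{a:quad} and \ref{a:prior}, the same integral over $\Theta_{osn}$ is bounded away from zero in probability. This gives Assumption \ref{a:rate}. \qed

\end{document}
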